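# When Risk-Averse REINFORCE Learns the Risk-Neutral Policy: A Reward-to-Go Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive policy gradient methods are meant to give up some expected return in exchange for safety. The risk-sensitive REINFORCE algorithm studied by Liu et al. (2024) applies an exponential utility with parameter $\beta$ to the discounted reward-to-go. Its update is a biased estimate of the intended gradient, and we ask which attitude to risk it actually learns. In mixing Markov decision processes with nonnegative rewards, we prove that the normalized mean update is within $\mathcal O(1-\gamma)$ of the gradient of the *risk-neutral* average reward. The bound is uniform over all $\beta<0$ and extends to general concave utilities. Under a no-ties condition and for $\gamma$ near one, the sampled tabular algorithm converges almost surely to the risk-neutral optimum, which can forfeit almost the entire certainty equivalent. For signed rewards we find a phase transition: risk sensitivity is switched on or off by the sign of the certainty equivalent. Finally, at a fixed discount factor, letting $\beta\to-\infty$ produces, up to an explicit small ripple, a logarithmic or power utility whose exponent is independent of $\beta$.

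## 1 Introduction

Exponential utility is a standard way to express caution in reinforcement learning (RL). The expected return $\mathbb E[G]$ is replaced by $J_\beta=\beta^{-1}\mathbb E[e^{\beta G}]$, and a more negative $\beta$ puts more weight on bad outcomes. Building on Noorani and Baras (2021), Liu et al. (2024) study a REINFORCE algorithm for this objective and compare its iteration complexity with that of the risk-neutral method.

Their algorithm weights the action at time $t$ by $\beta^{-1}e^{\beta R(t)}$, where $R(t)=\sum_{j\ge t}\gamma^jr_j$. For a linear utility, discarding earlier rewards only removes a baseline. For an exponential utility it removes a multiplicative factor and changes the mean update. This raises a question that comes before any comparison of speed: *How risk-averse is the policy that risk-averse REINFORCE learns?*

We show that with nonnegative rewards and long horizons, the learned policy is the risk-neutral one. The bias can therefore cancel the entire effect of $\beta$ on the limit, however large $|\beta|$ is. Table 1 compares this with earlier conclusions.

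| Reference | Type | Conclusion |
|---|---|---|
| Baxter and Bartlett (2001) | RN | Discounted update approximates the average-reward gradient |
| Nota and Thomas (2020) | RN | Update without the outer discount need not be a gradient |
| Liu et al. (2024) | RS | Stationary point of $J_\beta$, treating the update as unbiased |
| Granados and Pacheco (2026) | RS | Exact gradient; one-step improvement for an approximation |
| This paper | RS | Direction and almost-sure limit of the reward-to-go update |

**Table 1: What policy gradient updates are known to optimize.** RN and RS abbreviate risk-neutral and risk-sensitive.

Our contributions are as follows.

- We prove a non-asymptotic risk-neutrality bound that is uniform over concave utilities (Theorem 1). It gives an $\mathcal O(\epsilon^{-2})$ iteration bound for the average reward (Corollary 1).
- We prove that the sampled tabular algorithm converges almost surely to the risk-neutral optimum. One threshold on $\gamma$ serves all $\beta<0$ (Theorem 2).
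- We identify the regime in which risk sensitivity survives (Theorem 3 and Corollary 2), and show that it saturates at fixed $\gamma$ (Theorem 4).

## 2 Related Work

### 2.1 Risk-Sensitive Reinforcement Learning

Howard and Matheson (1972) introduced the long-run exponential criterion. Under discounting, the effective risk parameter at time $t$ is $\beta\gamma^t$, so optimal time-dependent policies become risk-neutral at late times (Jaquette 1976; Bäuerle, Pitera, and Stettner 2026; see also Moghimi, Coache, and Ku 2026). Di Masi and Stettner (1999) studied vanishing-discount limits. For diffusions, Menaldi and Robin (2005) showed that the normalized discounted value tends to an average of long-run values over risk levels. Equation (5) is the fixed-policy, finite-state form of that fact. Correct gradients of the exponential criterion appear in Nass, Belousov, and Peters (2019) and Granados and Pacheco (2026).

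These works describe the objective, for which the early, cautious decisions matter. We show that the reward-to-go update can suppress those decisions exponentially, so that the late ones determine the whole stationary policy.

### 2.2 Biased Updates and Convergence Analysis

Baxter and Bartlett (2001) bounded the bias of a discounted risk-neutral update in terms of mixing. Nota and Thomas (2020) showed that omitting the outer discount can lead to a poor limit. Theorem 1 gives a bound of the Baxter–Bartlett kind with no dependence on the curvature of the utility.

Global convergence of softmax methods is known for exact gradients (Agarwal et al. 2021) and for unbiased sampled gradients in bandits and finite-horizon problems (Mei et al. 2023; Robertson et al. 2025). We borrow the conserved-logit argument of Agarwal et al. and the submartingale argument of Mei et al., and adapt them to an update with persistent bias.

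## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

Consider a finite MDP with states $\mathcal S$, action sets $\mathcal A(s)$, transitions $\mathcal P$, rewards $r$, discount $\gamma\in(0,1)$ and initial law $\rho$. Let $\Pi$ be the compact set of stationary randomized policies.

Given $\pi\in\Pi$, write $x_t=(s_t,a_t)$ and $r_t=r(x_t)$. Let $P$ be the transition matrix of $(x_t)$, and let $\rho_t$ be the law of $s_t$. The return is $G=R(0)$, and $\mathbb E_x$ denotes expectation given $x_0=x$. Put $\ell=\log(1/\gamma)$.

**Assumption 1 (Mixing).** There is an integer $m\ge1$ such that, for every $\pi\in\Pi$, any two rows of $P^m$ are within total variation distance $1/2$.

### 3.2 Risk-Neutral Policy Gradient

A *table* $M(s,a)$ represents the parameter direction $\sum_{s,a}M(s,a)\nabla\pi_\theta(a|s)$. Adding a function of $s$ leaves this direction unchanged. We identify tables that differ in this way and use the norm
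$$\|M\|_\circ=\sum_s\Big(\max_aM(s,a)-\min_aM(s,a)\Big).$$
For a smooth function $f$ on $\Pi$, let $\partial f$ be the table of its gradient.

Let $\mu$ be the stationary law and $g=\mathbb E_\mu r$ the average reward. Under Assumption 1, $g$ is smooth on $\Pi$. The policy gradient theorem (Sutton et al. 1999) states that
$$\partial g(s,a)=\mu(s)Q(s,a),\qquad Q=\sum_{k\ge0}(P^kr-g).$$

The next assumption is needed only for Corollary 1.

**Assumption 2 (Smoothness).** For all $s$ and $\theta$, $\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le F_1^2$. The gradient of $\theta\mapsto g(\pi_\theta)$ is $L$-Lipschitz.

## 4 Risk-Sensitive REINFORCE Algorithm

Fix a utility $u$ with $u(0)=0$ and a constant $b$. Each iteration samples $N$ independent trajectories of length $H$ and sets $\theta_{k+1}=\theta_k+\eta\widehat F(\theta_k)$, where
$$\widehat F(\theta)=\frac1N\sum_{i=1}^N\sum_{t<H}\nabla\log\pi_\theta(a_t^i|s_t^i)\Big[b+u\Big(\sum_{j=t}^{H-1}\gamma^jr_j^i\Big)\Big].\tag{1}$$
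The estimator of Liu et al. is the case $u=u_\beta$ and $b=1/\beta$, with $u_\beta(y)=(e^{\beta y}-1)/\beta$. We write $\pi_k=\pi_{\theta_k}$.

By a *concave utility* we mean a nonzero, nondecreasing, concave, Lipschitz function on $[0,\infty)$ that vanishes at zero. Examples are $u_\beta$ with $\beta<0$, and the function $\min(y,y_0)$, $y_0>0$, that underlies conditional value-at-risk.

Let $M^H$ be the table of $\mathbb E\widehat F$. As $H\to\infty$, it converges to
$$M(s,a)=\sum_{t\ge0}\rho_t(s)\,\mathbb E_{s,a}u(\gamma^tG).\tag{2}$$
Indeed, if $u$ is $L_u$-Lipschitz on the relevant range, termwise comparison gives
$$\|M^H-M\|_\circ\le\frac{2L_u\|r\|_\infty\gamma^H}{1-\gamma}\Big(H+\frac1{1-\gamma}\Big).\tag{3}$$

In contrast, the likelihood-ratio formula gives
$$\nabla J_\beta=\sum_t\mathbb E\big[\nabla\log\pi_\theta(a_t|s_t)\,e^{\beta(G-R(t))}\,u_\beta(R(t))\big].$$
The factor $e^{\beta(G-R(t))}$ is absent from (1). The descent argument of Liu et al. uses unbiasedness, so it does not apply to (1).

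We measure risk-sensitive performance by the certainty equivalent $\mathrm{CE}_\beta=\beta^{-1}\log\mathbb Ee^{\beta G}$, which ranks policies as $J_\beta$ does.

## 5 Comparison with Risk-Neutral Learning

### 5.1 Motivating Calculation

Take one state, positive rewards and $\beta<0$. Put $Z_t=\mathbb Ee^{\beta\gamma^tG}$ and $m_t=\mathbb E_{a\sim\pi}e^{\beta\gamma^tr(a)}$. Since $Z_t=m_tZ_{t+1}$, the direction of (2) is
$$\frac1\beta\sum_tZ_{t+1}\nabla m_t=\frac1{|\beta|}\sum_t(Z_{t+1}-Z_t)\,\nabla\log(1-m_t).$$

Informally, $Z_t$ rises from near zero to near one when $|\beta|\gamma^t$ is of order $(1-\gamma)/g$. At those times $1-m_t\approx|\beta|\gamma^tg$, so the direction is close to $|\beta|^{-1}\nabla\log g$. Increasing $|\beta|$ only moves the relevant times later.

This suggests two questions. (1) **Learned Policy:** *Does risk aversion disappear in general MDPs and for the sampled algorithm?* (2) **Surviving Risk Sensitivity:** *When does $\beta$ still matter?*

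### 5.2 Update Direction and Iteration Complexity

If the chain starts in stationarity, (2) equals $\mu(s)\mathbb E_{s,a}U(G)$ for the effective utility $U(y)=\sum_tu(\gamma^ty)$.

**Lemma 1.** *For every concave utility and every $y>0$, the right derivative of $U$ satisfies*
$$\gamma\,u(y)\le(1-\gamma)\,y\,U'(y)\le u(y).$$

Since $u$ is nondecreasing, $U'$ falls no faster than $1/y$, up to a factor $\gamma$. In this sense no choice of $u$ makes $U$ more risk-averse than the logarithm. The logarithm, in turn, barely reacts to fluctuations that are small relative to the return.

**Theorem 1.** *Suppose Assumption 1 holds and $r\in[0,1]$. Let $\pi$ satisfy $g>0$ and*
$$1-\gamma\le\frac{g}{32\,m\lceil\log_2(2/g)\rceil}.\tag{4}$$
*For every concave utility $u$ and every initial law, there is a scalar $c=c(\pi)$ such that*
$$\Big\|\frac Mc-\partial g\Big\|_\circ\le6000\,\frac{m^2(1-\gamma)}g,\qquad\frac12\le\frac{c\,g}{u\big(g/(1-\gamma)\big)}\le10 .$$

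Thus the utility sets the length of the update and has almost no influence on its direction. Write $u_*=u(1/(1-\gamma))$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $r\in[0,1]$, $g(\pi_\theta)\ge g_{\min}>0$ for all $\theta$, and (4) holds with $g=g_{\min}$. Let $u$ be a concave utility and let $\epsilon\ge12000F_1m^2(1-\gamma)/g_{\min}$. Choose $H$ so that the right side of (3) is at most $\epsilon u_*/(4F_1)$, and take*
$$\eta=\frac{g_{\min}}{10Lu_*},\qquad N\ge\Big(\frac{4HF_1(|b|+u_*)}{u_*\epsilon}\Big)^2 .$$
*Then the expected number of iterations until $\|\nabla g(\pi_{\theta_k})\|\le\epsilon$ is at most $80L/(g_{\min}\epsilon^2)$.*

For tabular softmax policies, $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, the remaining bias has no effect on the limit. Say that a function on $\Pi$ has *no ties* if it takes different values at any two deterministic policies that differ in exactly one state. When every policy is irreducible, $g$ has no ties for almost every $r$.

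**Theorem 2.** *Suppose Assumption 1 holds, $r\in[0,1]$, $\min_\Pi g>0$, and $g$ has no ties. Then $g$ has a unique maximizer $\pi^0$, and there is $\gamma_0<1$, depending only on $(\mathcal P,r)$, with the following property.*

*Fix any $\gamma\in[\gamma_0,1)$, any concave utility and any $b$. Take $H$ sufficiently large, and then a sufficiently small constant step size $\eta$. For every $N\ge1$ and every $\theta_0$, the tabular softmax iterates satisfy $\pi_k\to\pi^0$ almost surely.*

This answers Question (1), with one $\gamma_0$ for all $\beta<0$. For $u_\beta$, (3) shows that a horizon of order $\frac1{1-\gamma}\log\frac{2+|\beta|}{1-\gamma}$ suffices.

### 5.3 Characterizing the Risk-Sensitive Regime

We now take $u=u_\beta$ and allow $r$ and $\beta$ to have either sign.

**Assumption 3 (Ergodicity).** Every deterministic policy induces an irreducible, aperiodic chain on $\mathcal S$.

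This implies Assumption 1. Let $e^{\Lambda(z)}$ be the Perron root of
$$K_z(s,s')=\sum_a\pi(a|s)\,e^{zr(s,a)}\,\mathcal P(s'|s,a).$$
The Howard–Matheson criterion at risk level $z$ is $\kappa_z=\Lambda(z)/z$, with $\kappa_0=g$. Its average over risk levels is $\bar\kappa=\beta^{-1}\int_0^\beta\kappa_z\,dz$.

**Theorem 3.** *Suppose Assumption 3 holds, and fix $\beta\ne0$ and $\delta>0$. As $\gamma\to1$, uniformly in $\pi$,*
$$(1-\gamma)\,\mathrm{CE}_\beta=\bar\kappa+\mathcal O(1-\gamma).\tag{5}$$
*The following also hold uniformly on the stated sets of policies.*

*(a) If $\beta\bar\kappa\le-\delta$, then $\beta g\le-\delta$ and $\big\|M-\partial g/|\beta g|\big\|_\circ=\mathcal O(1-\gamma)$.*

*(b) If $\beta\bar\kappa\ge\delta$, then $\big\|M/\mathbb Ee^{\beta G}-\omega\,\partial\kappa_\beta\big\|_\circ\to0$. The state weights $\omega=\omega_\pi(s)$ do not depend on $\gamma$ and are bounded above and below by positive constants.*

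The objective (5) averages all risk levels between $0$ and $\beta$, whereas the update uses only an endpoint. For $\beta<0$, it follows $|\beta|^{-1}\nabla\log g$ while the limiting certainty equivalent is positive. It switches to the full risk level $\beta$ when that quantity is negative.

**Corollary 2.** *In the setting of Theorem 3, suppose $g$ and $\kappa_\beta$ have no ties, and let $\pi^0$ and $\pi^\beta$ be their unique maximizers. Take $\gamma$ close enough to one, then $H$ large enough, then $\eta$ small enough. Almost surely, the tabular softmax iterates satisfy one of the following:*

1. *$\pi_k\to\pi^0$ and $\beta\bar\kappa(\pi^0)\le-\delta$;*
2. *$\pi_k\to\pi^\beta$ and $\beta\bar\kappa(\pi^\beta)\ge\delta$;*
3. *$|\beta\bar\kappa(\pi_k)|<\delta$ for infinitely many $k$.*

**Remark.** Algorithm 1 of Noorani, Mavridis, and Baras (2022) uses the different weight $\gamma^t\beta^{-1}\exp(\beta\gamma^{-t}R(t))$. With this weight in (1), and parameters chosen in the same order, the iterates converge almost surely to $\pi^\beta$ whatever the sign of $\bar\kappa$ (Appendix E).

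### 5.4 Saturation at a Fixed Discount Factor

Our last result fixes $\gamma$ and also covers survival tasks. We allow $\sum_{s'}\mathcal P(s'|s,a)\le1$, with the missing mass ending the episode. By (2),
$$M(s,a)=\mathbb E_{s,a}U_s(G),\qquad U_s(y)=\sum_t\rho_t(s)\,u_\beta(\gamma^ty).$$

**Theorem 4.** *Suppose $r\ge r_{\min}>0$ before termination. Fix $\gamma$ and a policy whose state transition matrix is primitive, with Perron root $\varrho\in(0,1]$. Put $\alpha=\log(1/\varrho)/\ell$. There are constants $C_s>0$, independent of $\beta$, such that*
$$\limsup_{\beta\to-\infty}\ \sup_{y\ge r_{\min}}\left|\frac{(|\beta|y)^{1+\alpha}\,U_s'(y)}{C_s}-1\right|\le\frac{2^{2+\alpha}}{e^{6/\ell}-1}.$$

For $\gamma=0.99$ and $\varrho\ge1/2$, the right side is below $10^{-230}$. As $\beta\to-\infty$, the certainty equivalent tends to the worst-case return. The update instead evaluates actions by $\log G$ in continuing tasks and by $-G^{-\alpha}$ in terminating ones. Together with Theorem 3, this answers Question (2).

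## 6 Examples

Both examples concern a machine that is either *working* or *broken* and starts in the working state.

### 6.1 Losing Almost All of the Certainty Equivalent

Fix $p\in(0,1/4)$ and $\beta_0<0$. Choose $q\in(0,1/2)$ with $2q\log(1/p)\le p|\beta_0|$.

A working machine has two actions. The *careful* action pays $1-p$ and never breaks it. The *fast* action pays $1$ and breaks it with probability $pq$. A broken machine pays $0$ and recovers with probability $q$.

Playing fast with probability $x$ gives $g=1-p/(1+px)$. Theorem 2 applies, so for $\gamma$ near one the algorithm learns to play fast for every $\beta<0$.

Under that policy, the machine is broken at all times $1,\dots,n$ with probability at least $pq\,e^{-2qn}$. Therefore
$$\mathrm{CE}_\beta\le1+\frac{\gamma^n}{1-\gamma}+\frac{\log(1/pq)+2qn}{|\beta|}.$$
Take $n=\lceil\log(1/p)/(1-\gamma)\rceil$. For all $\gamma$ near one and all $\beta\le\beta_0$,
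$$(1-\gamma)\,\mathrm{CE}_\beta(\text{learned})\le3p,\qquad(1-\gamma)\,\mathrm{CE}_\beta(\text{careful})=1-p.$$
The algorithm gives up almost the whole certainty equivalent to gain less than $p^2$ in average reward.

### 6.2 Dependence on a Reward Shift

Now a working machine pays $1$ and breaks with probability $1/2$. A broken machine has two actions. *Replace* pays $0$ and restores it surely. *Patch* pays $1/4$ and restores it with probability $7/8$.

The average rewards are $2/3$ for replace and $8/11$ for patch, so $\pi^0$ is patch. As $z\to-\infty$, the Perron roots have orders $e^{z/2}$ and $e^{z/4}$, so $\kappa_z$ decreases to $1/2$ and $1/4$ respectively. Fix $\beta<0$ with $\bar\kappa(\text{patch})<3/8$. Then $\pi^\beta$ is replace.

Add a constant $\sigma$ to every reward. This leaves the ranking of policies by $J_\beta$ unchanged. Yet Corollary 2, with $\delta<|\beta|$, gives three different outcomes.

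- For $\sigma=1$, the algorithm learns patch.
- For $\sigma=-2$, it learns replace.
- For $\sigma=-3/8$, the first two alternatives are impossible. It returns infinitely often to policies with $\bar\kappa$ near zero.

## 7 Conclusions

Applying a concave utility to the discounted reward-to-go need not make REINFORCE risk-averse. With nonnegative rewards, mixing and long horizons, the algorithm ascends the average reward and, in the tabular case without ties, finds its exact maximizer. With signed rewards, its attitude to risk depends on the origin of the reward scale. An unbiased update for $J_\beta$ is obtained by restoring the factor $e^{\beta(G-R(t))}$.

**Limitations and Future Work.** Our constants are conservative, and Theorem 2 gives no rate. Corollary 2 does not describe the motion near $\bar\kappa=0$. Short truncations can retain risk sensitivity, because they cut off the late times that dominate (2). In particular, our theorems do not cover the experiments of Liu et al., which use Adam and horizons of 200 or 500.

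## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. 2021. On the theory of policy gradient methods. *JMLR* 22.
- Bäuerle, N., Pitera, M., and Stettner, Ł. 2026. Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.
- Baxter, J., and Bartlett, P. 2001. Infinite-horizon policy-gradient estimation. *JAIR* 15.
- Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Trans. AMS* 85.
- Di Masi, G., and Stettner, Ł. 1999. Risk-sensitive control of discrete-time Markov processes with infinite horizon. *SIAM J. Control Optim.* 38.
- Flajolet, P., Gourdon, X., and Dumas, P. 1995. Mellin transforms and asymptotics: harmonic sums. *Theoret. Comput. Sci.* 144.
- Granados, A., and Pacheco, J. 2026. Risk-sensitive exponential actor critic. arXiv:2602.07202.
- Howard, R., and Matheson, J. 1972. Risk-sensitive Markov decision processes. *Management Science* 18.
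- Jaquette, S. 1976. A utility criterion for Markov decision processes. *Management Science* 23.
- Liu, R., Gupta, A., Noorani, E., and Tokekar, P. 2024. Towards efficient risk-sensitive policy gradient: an iteration complexity analysis. arXiv:2403.08955.
- Mei, J., et al. 2023. Stochastic gradient succeeds for bandits. *ICML*.
- Menaldi, J.-L., and Robin, M. 2005. Remarks on risk-sensitive control problems. *Appl. Math. Optim.* 52.
- Moghimi, M., Coache, A., and Ku, H. 2026. Decoupling time and risk. arXiv:2602.04131.
- Nass, D., Belousov, B., and Peters, J. 2019. Entropic risk measure in policy search. arXiv:1906.09090.
- Noorani, E., and Baras, J. 2021. Risk-sensitive REINFORCE. *IEEE CDC*.
- Noorani, E., Mavridis, C., and Baras, J. 2022. Risk-sensitive reinforcement learning with exponential criteria. arXiv:2212.09010.
- Nota, C., and Thomas, P. 2020. Is the policy gradient a gradient? *AAMAS*.
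- Robertson, S., et al. 2025. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Sutton, R., McAllester, D., Singh, S., and Mansour, Y. 1999. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

# Appendix

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Concavity gives
$$(1-\gamma)\gamma^ty\,u'(\gamma^ty)\le u(\gamma^ty)-u(\gamma^{t+1}y)\le(1-\gamma)\gamma^ty\,u'(\gamma^{t+1}y).$$
Sum over $t\ge0$ and use $U'(y)=\sum_t\gamma^tu'(\gamma^ty)$. ∎

For Theorem 1, put
$$Y=R(1)=G-r_0,\qquad\bar G=\frac g{1-\gamma},\qquad\phi(y)=\frac{u(y)}y,\qquad\bar\phi=\phi(\bar G).$$
The function $\phi$ is nonincreasing, and $y\phi(y)$ is nondecreasing.

Let $\lambda_k=2^{-\lfloor k/m\rfloor}$ and $\operatorname{osc}h=\max h-\min h$. Assumption 1 gives $\operatorname{osc}(P^kh)\le\lambda_k\operatorname{osc}h$ and $\|\rho_k-\mu\|_1\le2\lambda_k$. Also $\sum_k\lambda_k=2m$ and $\sum_kk\lambda_k\le4m^2$.

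**Step 1: Small returns are rare.** Let $n=m\lceil\log_2(2/g)\rceil$, so that $P^nr\ge g/2$. For $w\ge0$ and $t\ge n$, convexity of the exponential gives
$$\mathbb E_x[e^{-wr_t}\mid x_0,\dots,x_{t-n}]\le1-\tfrac g2(1-e^{-w})\le\exp\Big(-\frac g2\,\frac w{1+w}\Big).$$
Split the times $t\ge n$ into residue classes modulo $n$. Apply Hölder's inequality across classes and the last bound within each class. For $z\ge0$, this yields
$$\mathbb E_xe^{-zY}\le\exp\Big(-\frac g{2n}\sum_{t\ge n}\frac{zn\gamma^t}{1+zn\gamma^t}\Big)\le(1+zn\gamma^n)^{-p},\qquad p=\frac g{2n\ell}.$$
The second inequality bounds the sum below by the integral over $[n,\infty)$.

By (4), we have $\ell\le2(1-\gamma)$, $p\ge8$ and $\gamma^n\ge31/32$. Integrating against $z^3\,dz/6$ gives
$$\mathbb E_xY^{-4}\le\big(n\gamma^n(p-4)\big)^{-4}\le(9/\bar G)^4 .$$
In particular, $Y>0$ almost surely.

The monotonicity properties of $\phi$ imply
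$$\frac{\bar\phi\,\bar G}{\bar G+y}\le\phi(y)\le\bar\phi\Big(1+\frac{\bar G}y\Big).$$
Hence, for every $x$,
$$\mathbb E_x\phi(Y)\le10\bar\phi,\qquad\big(\mathbb E_x[\phi(Y)^2/Y^2]\big)^{1/2}\le90\bar\phi/\bar G.\tag{6}$$

Define $c=\mathbb E_\mu\phi(Y)/(1-\gamma)$. Since $\mathbb E_\mu Y\le\bar G$, Jensen's inequality and (6) give $\bar\phi/2\le(1-\gamma)c\le10\bar\phi$. This is the stated bound on $c$.

**Step 2: Reduction to a risk-neutral gradient.** Let $v_j(x)=\mathbb E_x[u(\gamma^jG)-u(\gamma^jY)]$ and $v=\sum_jv_j$. The series converges absolutely because $u$ is Lipschitz. Telescoping along the trajectory gives $\mathbb E_xu(\gamma^tG)=\sum_kP^kv_{t+k}(x)$. Define
$$D_jh(s,a)=\sum_{k\le j}\rho_{j-k}(s)P^kh(s,a),\qquad Dh(s,a)=\mu(s)\sum_{k\ge0}\big(P^kh(s,a)-\mathbb E_\mu h\big).$$
Then $M=\sum_jD_jv_j$, $Dr=\partial g$, and $\|Dh\|_\circ\le2m\operatorname{osc}h$. Moreover,
$$\|D_jh-Dh\|_\circ\le\Big(2\sum_{k\le j}\lambda_k\lambda_{j-k}+\sum_{k>j}\lambda_k\Big)\operatorname{osc}h,$$
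and these coefficients sum over $j$ to at most $12m^2$.

Since $0\le G-Y\le1$,
$$0\le u(\gamma^jG)-u(\gamma^jY)\le u(\gamma^jY)(G/Y-1)\le\phi(Y).$$
Thus $0\le v_j\le10\bar\phi$, and
$$\|M-Dv\|_\circ\le120m^2\bar\phi\le240m^2(1-\gamma)c.\tag{7}$$

**Step 3: The function $v$ is nearly $cr$.** We have $v(x)=\mathbb E_x[U(G)-U(Y)]$. By Lemma 1, $(1-\gamma)(U(G)-U(Y))$ lies between $\gamma r(x)\phi(Y+1)$ and $r(x)\phi(Y)$. Since $1-\gamma\le1/Y$,
$$\gamma\phi(Y+1)\ge\gamma\phi(Y)\frac Y{Y+1}\ge\phi(Y)\Big(1-\frac2Y\Big).$$
By (6), therefore,
$$|(1-\gamma)v(x)-r(x)\mathbb E_x\phi(Y)|\le180\bar\phi/\bar G.$$

Couple the chains from $x$ and $x'$ in blocks of length $m$. They agree from a time $T$ onward, where $\Pr(T>km)\le2^{-k}$ and hence $\mathbb ET^2\le9m^2$. Their returns satisfy $|Y-Y'|\le T$.

For $y\le y'$ we have $0\le\phi(y)-\phi(y')\le(y'-y)\phi(y)/y$. Cauchy–Schwarz and (6) give
$$|\mathbb E_x\phi(Y)-\mathbb E_{x'}\phi(Y)|\le\mathbb E\Big[T\Big(\frac{\phi(Y)}Y+\frac{\phi(Y')}{Y'}\Big)\Big]\le\frac{540\,m\bar\phi}{\bar G}.$$

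Average over $x'\sim\mu$ and use $\bar\phi\le2(1-\gamma)c$. This gives $\|v-cr\|_\infty\le1440\,mc/\bar G$, so $\|Dv-c\,\partial g\|_\circ\le5760\,m^2c/\bar G$. Adding (7) proves the theorem. ∎

## B Proof of Corollary 1

Concavity gives $gu_*\le u(\bar G)\le u_*$. Hence
$$u_*/2\le c\le10u_*/g_{\min},\tag{8}$$
and $g_{\min}/(20L)\le\eta c\le1/L$.

Under Assumption 2, the direction of any table $M'$ has norm at most $F_1\|M'\|_\circ/2$. By Theorem 1 and the choice of $H$, we can write $\widehat F=c(\nabla g+e+\zeta)$. Here $e$ is determined by $\theta_k$, $\|e\|\le\epsilon/2$, and $\zeta$ has conditional mean zero.

The estimate from one trajectory has root mean square at most $HF_1(|b|+u_*)$. The choice of $N$ thus gives $\mathbb E_k\|\zeta\|^2\le\epsilon^2/4$, where $\mathbb E_k$ conditions on the iterates up to time $k$. Smoothness and $\eta c\le1/L$ yield
$$\mathbb E_kg(\pi_{k+1})-g(\pi_k)\ge\frac{\eta c}2\big(\|\nabla g\|^2-\|e\|^2-\mathbb E_k\|\zeta\|^2\big).$$
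While $\|\nabla g\|>\epsilon$, the right side is at least $g_{\min}\epsilon^2/(80L)$. Since $g\in[0,1]$, optional stopping proves the claim. ∎

## C Proof of Theorem 2

In this section, $f$ is either $g$ under Assumption 1 or $\kappa_\beta$ under Assumption 3, and $f$ has no ties.

We first record the Perron data for $\kappa_z$. Let $h_z$ and $\nu_z$ be the right and left Perron vectors of $K_z$, normalized by $\rho\cdot h_z=\nu_z\cdot h_z=1$. Put
$$Q_z(s,a)=\frac1z\Big(e^{zr(s,a)}\sum_{s'}\mathcal P(s'|s,a)h_z(s')-1\Big).$$
The Perron root is simple and $h_0=\mathbf 1$. Therefore $h_z,\nu_z,Q_z,\kappa_z$ are analytic in $(z,\pi)$, including at $z=0$. Differentiating the root gives
$$\partial\kappa_z(s,a)=e^{-\Lambda(z)}\nu_z(s)Q_z(s,a),\qquad\partial g(s,a)=\mu(s)Q_0(s,a).\tag{9}$$

Define
$$A^\pi(s,a)=\partial f(s,a)-\sum_{a'}\pi(a'|s)\,\partial f(s,a'),\qquad\Delta(\pi)=\sum_{s,a}\pi(a|s)\big(1-\pi(a|s)\big).$$
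The softmax gradient $\nabla f$ has entries $\pi(a|s)A^\pi(s,a)$. This formula extends it continuously to $\Pi$.

**Lemma 2.**

*(i) If $\pi$ is deterministic and $a\ne\pi(s)$, then $A^\pi(s,a)\ne0$.*

*(ii) The function $f$ has a unique maximizer $\pi^f$, which is deterministic. For every other deterministic $\pi$, some entry of $A^\pi$ is positive.*

*(iii) There is $c_1>0$ such that $\|\nabla f\|\ge c_1\Delta$ on $\Pi$.*

*Proof.* Let primes refer to a second policy $\pi'$. The Poisson equation and the eigenvector equations give the classical identities
$$g'-g=\sum_s\mu'(s)\sum_a(\pi'-\pi)(a|s)\,Q(s,a),$$
$$\frac{e^{\beta\kappa_\beta'}-e^{\beta\kappa_\beta}}\beta\,(\nu_\beta'\cdot h_\beta)=\sum_s\nu_\beta'(s)\sum_a(\pi'-\pi)(a|s)\,Q_\beta(s,a).$$

When $f=g$, any state with at least two actions is recurrent under every deterministic policy. Otherwise, changing its action would produce a tie. Such a state is thus reachable from all states under every policy, and always has positive stationary mass.

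In both cases, it follows that there are positive weights $w(s)$, depending on $\pi$ and $\pi'$, with
$$\operatorname{sign}\big(f(\pi')-f(\pi)\big)=\operatorname{sign}\sum_sw(s)\sum_a\pi'(a|s)A^\pi(s,a).\tag{10}$$

Changing one action in (10) proves (i). It also shows that a best deterministic policy has no positive entry. By (i) and (10), a deterministic policy with no positive entry is strictly better than every other policy. This proves (ii).

Suppose $\nabla f=0$ at a non-deterministic $\pi$. By (10), all deterministic policies in its support have the same value, which produces a tie. So $\nabla f$ vanishes only at deterministic policies. Near those policies (iii) follows from (i), and elsewhere it follows from compactness. ∎

**Lemma 3.** *For every $W\ge1$ there is $\varepsilon_0>0$, depending only on $f$ and $W$, with the following property. Consider a tabular softmax update of the form (1), whose bracketed weights may be any functions of the trajectory bounded by $B$. Suppose its mean table $\widetilde M$ satisfies*
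$$\|\widetilde M/c(\pi)-\omega_\pi\,\partial f\|_\circ\le\varepsilon_0$$
*on a closed set $\mathcal U\subseteq\Pi$, where $\omega_\pi(s)\in[1/W,W]$ and $0<c_-\le c(\pi)\le c_+<\infty$. Then, for all sufficiently small $\eta$, we have $\pi_k\to\pi^f$ almost surely on the event that $\pi_k\in\mathcal U$ for all large $k$.*

*Proof.* Let $c_2$ be the smallest of the absolute values in Lemma 2(i), and set $\varepsilon_0=\min(c_1,c_2)/(2W)$. On $\mathcal U$, the mean update $F$ satisfies
$$\big|F(s,a)/c(\pi)-\omega_\pi(s)\pi(a|s)A^\pi(s,a)\big|\le\varepsilon_0\,\pi(a|s)\big(1-\pi(a|s)\big).\tag{11}$$
Lemma 2(iii) then gives $\langle\nabla f,F\rangle\ge c_3\Delta^2$, where $c_3=c_-c_1^2/(2W)$.

The $(s,a)$ entry of the score at time $t$ is $\mathbf 1\{s_t=s\}(\mathbf 1\{a_t=a\}-\pi(a|s))$. Hence, at every policy,
$$\sum_a\widehat F(s,a)=0,\qquad|\widehat F(s,a)|\le HB,\qquad\mathbb E\widehat F(s,a)^2\le H^2B^2\pi(a|s)\big(1-\pi(a|s)\big).\tag{12}$$

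*Convergence to a deterministic policy.* All first and second partial derivatives of softmax probabilities are bounded by $2\Delta$. Thus $\|\nabla^2f\|\le C\Delta$. If $\eta HB\le1$, then along one step each probability changes by a factor of at most $e^2$, and $\Delta$ by a factor of at most $e^4$. For small $\eta$ and $\pi_k\in\mathcal U$, Taylor's formula and (12) give
$$\mathbb E_kf(\pi_{k+1})-f(\pi_k)\ge(\eta c_3-C'\eta^2H^2B^2)\,\Delta(\pi_k)^2\ge\tfrac12\eta c_3\,\Delta(\pi_k)^2 .$$

Sum from any fixed time until the next exit from $\mathcal U$. Since $f$ is bounded, $\sum_k\Delta(\pi_k)^2<\infty$ almost surely on the event in the lemma. The bounded change per step prevents the dominant action at a state from switching infinitely often. So $\pi_k$ converges to a deterministic policy $\bar\pi$.

*Identification of the limit.* Suppose $\bar\pi\ne\pi^f$, and choose $(s,a^+)$ with $A^{\bar\pi}(s,a^+)>0$. Put $S_k(a)=\sum_{j<k}\pi_j(a|s)$.

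A square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere (Williams 1991, §§12.13–12.14). By (12), the martingale part of $\theta_k(s,a)$ is therefore $\mathcal O(1)+o(S_k(a))$. Together with (11), this leaves two cases for each $a\ne\bar\pi(s)$.

- If $S_\infty(a)<\infty$, then $\theta_k(s,a)$ is bounded.
- If $S_\infty(a)=\infty$, then $\theta_k(s,a)/S_k(a)$ eventually has the sign of $A^{\bar\pi}(s,a)$ and is bounded away from zero and infinity.

Let $\mathcal B$ be the set of actions in the second case with negative sign. The sum $\sum_a\theta_k(s,a)$ is constant and $\pi_k(\bar\pi(s)|s)\to1$. Hence $\theta_k(s,\bar\pi(s))\to\infty$, and $\mathcal B$ is nonempty.

The logit of $a^+$ is bounded below, so $\pi_k(a|s)/\pi_k(a^+|s)\to0$ for $a\in\mathcal B$. It follows that $S_\infty(a^+)=\infty$ and $S_k(a)=o(S_k(a^+))$ for $a\in\mathcal B$. Consequently,
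$$\theta_k(s,a^+)+\sum_{a\in\mathcal B}\theta_k(s,a)\to\infty.$$
All remaining logits are bounded below. This contradicts the constancy of their sum. ∎

To prove Theorem 2, take $f=g$, $W=1$ and $\mathcal U=\Pi$. Choose $\gamma_0$ so that, with $g=\min_\Pi g$, condition (4) holds and the error in Theorem 1 is at most $\varepsilon_0/2$. This choice does not involve $u$. By (3) and (8), $\|M^H-M\|_\circ/c\le\varepsilon_0/2$ for all large $H$. Lemma 3 now applies. ∎

## D Proof of Theorem 3

Constants in this section may depend on the MDP, $\beta$ and $\delta$, but not on $\pi$, $\gamma$ or $t$. The variable $z$ lies between $0$ and $\beta$.

**Step 1: Tracking the Perron vector.** Let $V_z(s)=\mathbb E[e^{zG}\mid s_0=s]$, so that $V_z=K_zV_{\gamma z}$.

Every policy dominates a fixed positive multiple of some deterministic policy. By Assumption 3, there is thus an $n$ for which the entries of $K_z^n$ are uniformly bounded above and below by positive constants. By Birkhoff (1957), such matrices contract the projective metric $d(v,w)=\operatorname{osc}\log(v/w)$ by a uniform factor $\vartheta<1$.

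The entries of $K_zK_{\gamma z}\cdots K_{\gamma^{n-1}z}$ differ from those of $K_z^n$ by factors $e^{\mathcal O((1-\gamma)|z|)}$. Also $d(h_z,h_{\gamma^nz})=\mathcal O((1-\gamma)|z|)$. Hence
$$d(V_z,h_z)\le\vartheta\,d(V_{\gamma^nz},h_{\gamma^nz})+C(1-\gamma)|z|.$$
Iterate, using $V_z,h_z\to\mathbf 1$ as $z\to0$. This gives $d(V_z,h_z)=\mathcal O((1-\gamma)|z|)$, and the same bound for $d(V_{\gamma z},h_z)$.

Write $z_t=\beta\gamma^t$ and $Z_t=\rho\cdot V_{z_t}$. We obtain
$$V_{z_{t+1}}=Z_{t+1}h_{z_t}e^{\mathcal O((1-\gamma)\gamma^t)},\qquad\log\frac{Z_t}{Z_{t+1}}=z_t\kappa_{z_t}+\mathcal O\big((1-\gamma)\gamma^t\big).\tag{13}$$
Set $\Phi(x)=\int_0^{\beta x}\kappa_z\,dz$. Summing the second relation yields
$$\log Z_t=\frac{\Phi(\gamma^t)}{1-\gamma}+\mathcal O(\gamma^t).\tag{14}$$
The case $t=0$ is (5).

The first relation in (13) gives
$$\mathbb E_{s,a}u_\beta(\gamma^tG)=\frac{Z_{t+1}-1}\beta+w_t\big(Q_{z_t}(s,a)+\mathcal O(1-\gamma)\big),\qquad w_t=\gamma^tZ_{t+1}.\tag{15}$$
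Therefore, as tables,
$$M(s,a)=\sum_tw_t\,\rho_t(s)\big(Q_{z_t}(s,a)+\mathcal O(1-\gamma)\big).\tag{16}$$

The function $\Lambda$ is convex, being a limit of normalized log moment generating functions, and $\Lambda(0)=0$. So $\kappa_z$ is nondecreasing and $\Phi$ is convex. Moreover,
$$\Phi(0)=0,\qquad\Phi(1)=\beta\bar\kappa,\qquad\Phi'(0)=\beta g,\qquad\Phi'(1)=\Lambda(\beta).$$

**Step 2: Case (a).** Convexity gives $\Phi(x)\le-\delta x$ on $[0,1]$ and $\beta g\le-\delta$. The intervals $I_t=[\gamma^{t+1},\gamma^t]/(1-\gamma)$ have lengths $\gamma^t$ and tile $(0,1/(1-\gamma)]$. For $y\in I_t$, we have $\gamma^t\le(1-\gamma)(1+y)$, and (14) gives
$$Z_{t+1}\le Ce^{-\delta y},\qquad|\log Z_{t+1}-\beta gy|\le C(1-\gamma)(1+y)^2 .$$
In particular, $|Z_{t+1}-e^{\beta gy}|\le C'(1-\gamma)(1+y)^2e^{-\delta y}$.

Since $w_t=\int_{I_t}Z_{t+1}\,dy$, these bounds imply
$$\sum_tw_t=\frac1{|\beta g|}+\mathcal O(1-\gamma),\qquad\sum_t\gamma^tw_t=\mathcal O(1-\gamma),\qquad\sup_tw_t=\mathcal O(1-\gamma).$$
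The second estimate lets us replace $Q_{z_t}$ by $Q_0$ in (16). The third lets us replace $\rho_t$ by $\mu$, because $\sum_t\|\rho_t-\mu\|_1\le4m$. Each replacement costs $\mathcal O(1-\gamma)$. The first estimate and (9) then prove (a).

**Step 3: Case (b).** Convexity gives $\Phi(x)-\Phi(1)\le-\delta(1-x)$ on $[0,1]$ and $\Lambda(\beta)\ge\delta$. By (14), $Z_{t+1}/Z_0\le Ce^{-\delta y}$ for $y$ in the interval $[1-\gamma^t,1-\gamma^{t+1}]/(1-\gamma)$, whose length is $\gamma^t$. Therefore
$$\sum_{t\ge T}\frac{w_t}{Z_0}\le C'\exp\Big(-\delta\,\frac{1-\gamma^T}{1-\gamma}\Big),$$
and the right side tends to $C'e^{-\delta T}$ as $\gamma\to1$.

For each fixed $t$, (13) gives $w_t/Z_0\to e^{-(t+1)\Lambda(\beta)}$, and $Q_{z_t}\to Q_\beta$, both uniformly in $\pi$. In (16), let $\gamma\to1$ and then $T\to\infty$. By (9), this proves (b) with
$$\omega(s)=\frac1{\nu_\beta(s)}\sum_te^{-t\Lambda(\beta)}\rho_t(s).$$
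These weights are bounded above because $\Lambda(\beta)\ge\delta$. They are bounded below because $\rho_n$ is uniformly positive. ∎

## E Proof of Corollary 2

Take $\gamma$ near one and then $H$ large. By Theorem 3 and (3), Lemma 3 applies in two ways:

- on $\{\beta\bar\kappa\le-\delta\}$, with $f=g$ and $c=1/|\beta g|$;
- on $\{\beta\bar\kappa\ge\delta\}$, with $f=\kappa_\beta$ and $c=Z_0$.

The function $\bar\kappa$ is uniformly continuous on $\Pi$, so for small $\eta$ a single step cannot pass between these sets. If the third alternative fails, the iterates eventually remain in one of them, and Lemma 3 identifies the limit. The limit lies in that set because the set is closed. ∎

For the remark, the infinite-horizon table is $\sum_t\gamma^t\rho_t(s)\,\mathbb E_{s,a}u_\beta(G)$. By mixing and (15) at $t=0$, it equals
$$\frac{Z_1}{1-\gamma}\big(\mu(s)Q_\beta(s,a)+\mathcal O(1-\gamma)\big).$$
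The truncated tables converge to it uniformly in $\pi$. By (9), Lemma 3 applies on all of $\Pi$ with $f=\kappa_\beta$.

## F Proof of Theorem 4

We use the standard Fourier analysis of harmonic sums (see Flajolet, Gourdon, and Dumas 1995). In this proof, $\pi$ denotes the numerical constant.

Put $k(v)=\exp((1+\alpha)v-e^v)$ and $v=\log(|\beta|y)$. Since $\varrho=\gamma^\alpha$,
$$(|\beta|y)^{1+\alpha}U_s'(y)=\sum_{t\ge0}\varrho^{-t}\rho_t(s)\,k(v-\ell t).$$
By the Perron–Frobenius theorem, $\varrho^{-t}\rho_t(s)\to q_s>0$. The function $\Omega(v)=\sum_{t\in\mathbb Z}k(v-\ell t)$ is continuous and $\ell$-periodic, hence bounded. For each fixed $T$, its terms with $t\le T$ have a sum that tends to zero as $v\to\infty$. The displayed expression is therefore $q_s\Omega(v)+o(1)$ as $\beta\to-\infty$, uniformly in $y\ge r_{\min}$.

The $j$-th Fourier coefficient of $\Omega$ is $\ell^{-1}\Gamma(1+\alpha-2\pi ij/\ell)$. Rotating the contour in Euler's integral by $\pm\pi/3$ gives
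$$|\Gamma(1+\alpha+i\xi)|\le2^{1+\alpha}e^{-\pi|\xi|/3}\,\Gamma(1+\alpha).$$
Since $2\pi^2/3>6$, summing over $j\ne0$ yields
$$\Big|\frac{\ell\,\Omega(v)}{\Gamma(1+\alpha)}-1\Big|\le\frac{2^{2+\alpha}}{e^{6/\ell}-1}.$$
Take $C_s=q_s\Gamma(1+\alpha)/\ell$. ∎
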